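# The optimal cost of comparing and clustering high-dimensional quantum measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incompatibility of two von Neumann measurements, quantified by their mutual eigenspace disturbance (MED), can be estimated with a quantum switch at a cost independent of the dimension. We show that running this experiment separately on each pair is optimal in large dimension. Estimating the MED of any $J$ prescribed pairs, with error $\epsilon\le1/30$ and failure probability $\delta\le1/10$, takes $\Theta(J\epsilon^{-2}\log(J/\delta))$ calls to the devices, once the number of qubits exceeds a polynomial in $J$, $1/\epsilon$ and $\log(1/\delta)$. The lower bound allows arbitrary indefinite causal order, access to all outcomes, and an adaptive classical choice of the device used in each call. We obtain equally tight bounds for assigning measurements to given medoids and for clustering with an unrestricted number of clusters. We also prove that, in large dimension, every bounded basis- and label-independent function of von Neumann measurements that has a dimension-free estimator can be estimated at a dimension-free cost by superposing two orders of several calls, without reading any outcome.

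---

*Introduction.*— Incompatibility separates quantum measurements from classical ones and underlies many of their applications [1]. Gao *et al.* [2] introduced a measure of it that can be estimated without tomography. For von Neumann measurements $A=(P_i)$ and $B=(Q_j)$ on $\mathbb C^d$, their mutual eigenspace disturbance is

$$\mathrm{MED}(A,B)=\sqrt{1-\frac1d\sum_{i,j}\operatorname{Tr}[P_iQ_jP_iQ_j]}.\tag{1}$$

They estimate it by placing the two devices in a quantum switch [3] with a maximally mixed input. To cluster $m$ measurements, they repeat the experiment for every pair. In closing, they suggest extending the MED to several observables through superpositions of orders.

One might expect large improvements. Coherent protocols often reduce a cost of $1/\epsilon^2$ to $1/\epsilon$. The MED is also a Euclidean distance [2], so the pairwise values are far from independent. For quantum *states*, comparing pairs one at a time is indeed wasteful: dimension-free shadow tomography [4,5], applied to the swap tests on a product of $m$ states, gives all pairwise overlaps to fixed accuracy from $m\operatorname{polylog}m$ copies. Finally, the switch is only one of many processes with indefinite causal order [6,7].

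Existing lower bounds do not decide whether such improvements are possible. One line of work shows that ordinary circuits need many calls to reproduce the switch [8–11]. The closest result is due to Li [11], who proved that circuits need $\Omega(\sqrt d)$ calls to distinguish an unread measurement in a hidden basis from depolarizing noise. These bounds do not constrain protocols that use indefinite order themselves. A second line bounds the information that indefinite-order protocols can extract from a channel [12–15]. Its criteria for excluding Heisenberg scaling impose conditions on the Kraus span or on the support of the Choi operator, and it does not address how many comparisons one call can serve.

In this paper we determine the dimension-free cost up to a universal constant, simultaneously in the number of pairs, the accuracy and the confidence. The pairwise switch experiment is optimal. The proof rests on a normal form for arbitrary protocols acting on high-dimensional von Neumann measurements. The normal form also shows that the extension suggested in Ref. [2] captures every basis- and label-independent quantity that can be estimated at a dimension-free cost.

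We borrow three standard tools. The first is invariant theory [16], which She and Yuen used for query lower bounds on unitaries [17]. The second is the Weingarten formula [18]. The third is the change-of-measure method from noisy decision trees and bandits [19,20]. The new steps are the normal form and a bound on the number of devices through which a protocol can carry one eigenvector.

*Protocols.*— There are $m$ devices. Device $l$ measures an unknown orthonormal basis of $\mathbb C^d$, with rank-one projectors $P^l_i$. A *call* receives a classical address $l$ and a system. It applies $\rho\mapsto P^l_i\rho P^l_i$ and returns the system together with the outcome $i$.

A *protocol* with $N$ calls is an arbitrary process matrix with $N$ slots, followed by a measurement that produces an answer [6,7]. This includes adaptive circuits with quantum memory, switches of any number of calls, and processes with no known realization.

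Write $|K\rangle\!\rangle=\bigotimes_t|K_t\rangle\!\rangle$ for the vectorization of $N$ matrices. Given addresses $\mathbf l$ and outcomes $\mathbf i$, put $P_{\mathbf i}=(P^{l_t}_{i_t})_{t=1}^N$. The probability of a set $\mathcal A$ of answers is

$$\Pr[\mathcal A]=\sum_{\mathbf l,\mathbf i}\langle\!\langle P_{\mathbf i}|T_{\mathcal A,\mathbf l,\mathbf i}|P_{\mathbf i}\rangle\!\rangle,\tag{2}$$

where the operators $T_{\mathcal A,\mathbf l,\mathbf i}$ are positive semidefinite and additive in $\mathcal A$. We use only two further properties. The total probability is one for every list of measurements, and

$$\operatorname{Tr}[T_{\mathcal A,\mathbf l,\mathbf i}(\Gamma_1\otimes\cdots\otimes\Gamma_N)]\le1\tag{3}$$

whenever the $\Gamma_t$ are Choi operators of completely positive, trace-nonincreasing maps. Equation (3) holds because checking that the address is $l_t$, applying such a map, and reporting $i_t$ is a valid quantum operation.

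A protocol is *symmetric* if each $T_{\mathcal A,\mathbf l,\mathbf i}$ is invariant under $K_t\mapsto UK_tU^\dagger$ (with the same unitary $U$ in all slots) and under relabelling the outcomes of each device. Any protocol can be made symmetric by applying a common random rotation and random relabellings. This preserves its worst-case guarantee in all the tasks below.

*Optimality of the pairwise switch.*— We consider three tasks, each with an associated number $J$ of pairs.

1. *Estimation.* A set $E$ of pairs is given, covering all the devices. Estimate the MED of every pair in $E$ within $\epsilon$. Here $J=|E|$.
2. *Assignment.* Among the devices, $k$ are designated as medoids, with $2\le k\le m/2$. Assign every other device to a medoid whose MED from it is within $\epsilon$ of the smallest. Here $J=k(m-k)$.
3. *Clustering.* A radius $r_0$ is given. The devices are promised to form clusters, in any number, with MED at most $r_0$ inside a cluster and at least $r_0+\epsilon$ between clusters. Find the clusters. Here $J=m(m-1)/2$, and we take the worst case over $r_0$.

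**Theorem 1.** *There is a universal constant $\gamma$ with the following property. Let $0<\epsilon\le1/30$, $0<\delta\le1/10$, and*

$$N_*=\frac{J}{\epsilon^2}\ln\frac J\delta .$$

*In every dimension, each of the three tasks can be solved with failure probability at most $\delta$ by $O(N_*)$ pairwise switch experiments that read no outcomes. If $\ln d\ge\gamma N_*\ln N_*$, every protocol with worst-case failure probability at most $\delta$ needs $\Omega(N_*)$ calls. The implied constants are universal, and in particular do not depend on $E$.*

The proof is in Appendices A and C–E. For $J=1$, the theorem excludes dimension-free Heisenberg scaling. For all pairs, it gives the cost $\Theta(m^2\epsilon^{-2}\log(m/\delta))$, so even the logarithm from the union bound is necessary. In particular, there is no analogue of dimension-free shadow tomography for the MED.

Some condition on $d$ is unavoidable. At fixed $d$, tomography of each device gives all the distances with $O_d(m\epsilon^{-2}\log(m/\delta))$ calls.

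*Completeness of the switch.*— Choose addresses $l_1,\dots,l_n$, possibly repeated, and a permutation $\pi$. Apply the $n$ calls to the state $I/d$, in their natural order or in the order $\pi$, according to a control qubit prepared in $|+\rangle$. Discard the system and the outcomes. The off-diagonal entry of the control qubit is half the *visibility*

$$V(\mathbf l,\pi)=\frac1d\sum_{\mathbf i}\operatorname{Tr}\Big[\big(P^{l_{\pi(n)}}_{i_{\pi(n)}}\cdots P^{l_{\pi(1)}}_{i_{\pi(1)}}\big)^\dagger P^{l_n}_{i_n}\cdots P^{l_1}_{i_1}\Big].\tag{4}$$

We call this a *two-order experiment* of length $n$. Exchanging two calls gives $V=1-\mathrm{MED}^2$.

**Theorem 2.** *There is a universal constant $\gamma$ with the following property. Consider a symmetric protocol with $N$ calls, put $M=\max\{N,m,2\}$, and suppose $d\ge M^{\gamma M}$. For every set $\mathcal A$ of answers, there is a polynomial in the visibilities of length at most $2N$ that is within $M^{\gamma M}/d$ of $\Pr[\mathcal A]$ on every list of $m$ von Neumann measurements. Its degree is at most $N$, and the moduli of its coefficients sum to at most $M^{\gamma M}$.*

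**Corollary.** *Let $f$ be a $[0,1]$-valued function of $m$ von Neumann measurements, invariant under a common rotation and under relabelling of outcomes. Suppose a protocol with $N$ calls estimates $f$ within $\epsilon$, with probability at least $2/3$ on every input. If $d$ is large enough in terms of $N$ and $m$, then two-order experiments estimate $f$ within $2\epsilon$, with probability at least $2/3$, using a number of calls that depends only on $N$, $m$ and $\epsilon$.*

The proofs are in Appendix B. The corollary identifies which quantities have a dimension-free cost. It does not claim that the conversion is efficient in $N$.

*Measurements that are hard to compare.*— The lower bound uses the following family. Let $\mu$ be a distribution on $\{\pm1\}^m$ such that

$$q_l(\mu):=\mu(x_l=-1)\ge1/4\quad\text{for all }l.\tag{5}$$

Give each computational basis vector $|j\rangle$ a type $x(j)\in\{\pm1\}^m$, so that the number of vectors of each type $x$ is within one of $d\mu(x)$. The basis of device $l$ has two parts:

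- its *shared vectors* are the $|j\rangle$ with $x_l(j)=+1$;
- its *private vectors* form a Haar-random basis of the span of the remaining $|j\rangle$, chosen independently for each device.

In large dimension, $1-\mathrm{MED}(A,B)^2$ is close to $\mu(x_A=x_B=+1)$.

A shared vector that survives a passage through several devices reveals their signs in one sample from $\mu$. If it could visit all $m$ devices, it would provide information about all pairs at a cost of only $m$ calls. In a simple sequential experiment with independent uniform signs, however, each new device destroys it with probability $1/2$.

We prove that an exponential tail of this kind persists for every protocol. A general process has no time order on which to run an induction. Instead, we express its statistics through classical histories with nonnegative weights, and differentiate the condition that their probabilities sum to one. It follows that $N$ calls make only $O(N)$ comparisons on average.

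*Conclusions and outlook.*— In large dimension, the pairwise switch experiment is optimal up to a constant for estimating MEDs, assigning measurements to medoids, and clustering with an unrestricted number of clusters. Access to outcomes and more general causal structures do not change this cost.

Our proof requires $O(N_*\log N_*)$ qubits. We do not know whether a dimension polynomial in $N_*$ suffices. It would also be interesting to determine the cost for observables with a bounded number of outcomes, to which our normal form does not apply.

## Appendix A: Normal form of symmetric protocols

Throughout the appendices, $M\ge\max\{N,m,2\}$, and $d\ge M^{\gamma M}$ for a sufficiently large universal $\gamma$. The symbol $\Lambda$ denotes a bound of the form $M^{O(M)}$, with a universal implied constant, and may change from line to line. The numbers of address strings, and of partitions and permutations of at most $2N$ objects, are all at most $\Lambda$. An error bounded by $\Lambda d^{-1/4}$ is called *negligible*, and $\approx$ means equality up to such an error.

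The *pattern* $\lambda$ of $(\mathbf l,\mathbf i)$ is the partition of the calls according to the value of $(l_t,i_t)$. For fixed $\mathbf l$, we write $\mathbf i\in\lambda$ when $\mathbf i$ has pattern $\lambda$. In a symmetric protocol, $T_{\mathcal A,\mathbf l,\mathbf i}$ depends on $\mathbf i$ only through $\lambda$.

A *wiring* $D$ is a partition of the calls into linearly ordered *chains*. Its number of chains is $c(D)$. We write $D\sim D'$ if the underlying partitions agree, and then $C'$ denotes the chain of $D'$ with the same calls as the chain $C$ of $D$. For $C=(t_1,\dots,t_n)$, let $P_C=P^{l_{t_n}}_{i_{t_n}}\cdots P^{l_{t_1}}_{i_{t_1}}$. For $D\sim D'$, define

$$G_{D'D}(\mathbf i)=\prod_{C\in D}\frac1d\operatorname{Tr}[P_{C'}^\dagger P_C].$$

**Lemma 1.** *Let $T\ge0$ be invariant under simultaneous unitary conjugation and satisfy Eq. (3). There is a positive semidefinite matrix $\Omega$, indexed by wirings and linear in $T$, whose entries are bounded by $\Lambda$ and vanish unless $D\sim D'$, such that*

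$$\sum_{\mathbf i\in\lambda}\langle\!\langle P_{\mathbf i}|T|P_{\mathbf i}\rangle\!\rangle=\sum_{D\sim D'}\Omega_{D'D}\sum_{\mathbf i\in\lambda}G_{D'D}(\mathbf i)+O(\Lambda/d)\tag{A1}$$

*for all von Neumann measurements, addresses and patterns.*

**Proof.** Put $X_t=K_t$ and $X_{N+t}=L_t^\dagger$. The form $\langle\!\langle L|T|K\rangle\!\rangle$ is multilinear in $X_1,\dots,X_{2N}$ and invariant under simultaneous conjugation. Every such form is a linear combination of products of traces [16]:

$$\langle\!\langle L|T|K\rangle\!\rangle=\sum_{\sigma\in S_{2N}}a_\sigma\operatorname{Tr}_\sigma(X).$$

Here $\operatorname{Tr}_\sigma(X)$ has one factor $\operatorname{Tr}[X_jX_{\sigma(j)}X_{\sigma^2(j)}\cdots]$ for each cycle of $\sigma$. Let $\operatorname{cyc}(\sigma)$ be the number of cycles, and let

$$\operatorname{arc}(\sigma)=\#\{j\le N:\sigma(j)>N\}=\#\{j>N:\sigma(j)\le N\}.$$

*Two bounds on the coefficients.* The choice $X_j=|j\rangle\langle\sigma(j)|$ gives $\operatorname{Tr}_\tau(X)=\delta_{\tau\sigma}$. Tensor these matrices with an identity of size $b=\lfloor d/2N\rfloor$, and pad with zeros. The form then equals $a_\sigma b^{\operatorname{cyc}(\sigma)}$. The matrices are contractions, so Eq. (3) and the Cauchy–Schwarz inequality bound its modulus by one. Hence

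$$|a_\sigma|\le\Lambda d^{-\operatorname{cyc}(\sigma)}.\tag{A2}$$

Now take the same matrix units without the identity factor. The vector $|K\rangle\!\rangle$ is a product basis vector involving $N+\operatorname{arc}(\sigma)$ distinct labels. Permuting the basis of $\mathbb C^d$ produces at least $(d/2)^{N+\operatorname{arc}(\sigma)}$ orthonormal vectors, all with the same expectation of $T$. The same holds for $|L\rangle\!\rangle$. Equation (3), applied to completely depolarizing channels, gives $\operatorname{Tr}T\le d^N$. Another use of Cauchy–Schwarz yields

$$|a_\sigma|\le\Lambda d^{-\operatorname{arc}(\sigma)}.\tag{A3}$$

*The sum over outcomes.* By Möbius inversion, the indicator of $\mathbf i\in\lambda$ is a linear combination of indicators that $\mathbf i$ is constant on the blocks of a partition $\lambda'$. These partitions join only calls with equal addresses, and the moduli of the coefficients sum to at most $\Lambda$. Since

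$$\delta_{ij}=\frac1d\sum_{a=1}^d e^{2\pi\sqrt{-1}\,a(i-j)/d},$$

each of these indicators is an average of products $\prod_tf_t(i_t)$ with $|f_t|=1$.

For one such product, take independent uniform phases $z_{t,i}$ and define the unitaries

$$K_t=\sum_if_t(i)z_{t,i}P^{l_t}_i,\qquad L_t=\sum_iz_{t,i}P^{l_t}_i.$$

Then

$$\sum_{\mathbf i}\prod_tf_t(i_t)\operatorname{Tr}_\sigma(P_{\mathbf i},P_{\mathbf i})=\mathbb E_z\operatorname{Tr}_\sigma(K,L^\dagger),$$

which has modulus at most $d^{\operatorname{cyc}(\sigma)}$.

Suppose that $t$ and $N+t$ lie in different cycles. Averaging those two traces over the phases of call $t$ gives $\sum_if_t(i)\operatorname{Tr}[P^{l_t}_iU]\operatorname{Tr}[P^{l_t}_iU']$ for some unitaries $U,U'$. The projectors have rank one, so this has modulus at most $d$. The bound therefore improves to $d^{\operatorname{cyc}(\sigma)-1}$, and by Eq. (A2) such a $\sigma$ contributes $O(\Lambda/d)$. By Eq. (A3), so does every $\sigma$ with $\operatorname{arc}(\sigma)>\operatorname{cyc}(\sigma)$.

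In a remaining permutation, every cycle contains $K_t$ exactly when it contains $L_t^\dagger$. Each cycle thus contributes at least one to $\operatorname{arc}(\sigma)$, and hence exactly one. It consists of a string of $K$'s followed by a string of $L^\dagger$'s on the same calls. These permutations correspond bijectively to the pairs $D\sim D'$. Writing them as $\sigma(D',D)$, we have

$$\operatorname{Tr}_{\sigma(D',D)}(P_{\mathbf i},P_{\mathbf i})=d^{c(D)}G_{D'D}(\mathbf i).$$

This proves Eq. (A1) with the coefficients $d^{c(D)}a_{\sigma(D',D)}$, which are bounded by $\Lambda$. It also shows that $|\sum_{\mathbf i\in\lambda}G_{D'D}(\mathbf i)|\le\Lambda$, so we may change the coefficients by $O(\Lambda/d)$.

*Positivity.* Assign a basis label to every internal link of every wiring. Assign also an input label and an output label to every nonempty set of calls. Take all these labels distinct, which is possible since there are at most $\Lambda$ of them. Each chain uses the two labels of its underlying set at its ends.

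Let $K^D_t=|y\rangle\langle y'|$, where $y'$ labels the link entering $t$ in $D$ and $y$ labels the link leaving it. For $D\sim D'$, define

$$\Omega_{D'D}=d^{c(D)}\langle\!\langle K^{D'}|T|K^D\rangle\!\rangle,$$

and set the other entries to zero. This is a direct sum of Gram matrices, so it is positive semidefinite. It is also linear in $T$.

If $D\ne D'$, each label in use occurs once as a row and once as a column among the $2N$ matrices $X_j$. Only $\sigma(D',D)$ then contributes. If $D=D'$, each internal label can be contracted in two ways, along its link or by cutting the link. The additional permutations are the $\sigma(\widetilde D,\widetilde D)$ with $\widetilde D$ obtained by cutting links of $D$. They have more than $c(D)$ cycles. In both cases Eq. (A2) gives $\Omega_{D'D}=d^{c(D)}a_{\sigma(D',D)}+O(\Lambda/d)$. ∎

Applying Lemma 1 to Eq. (2), we obtain for every symmetric protocol

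$$\Pr[\mathcal A]=\sum_{\mathbf l,\lambda}\sum_{D\sim D'}\Omega^{\mathcal A,\mathbf l,\lambda}_{D'D}\sum_{\mathbf i\in\lambda}G_{D'D}(\mathbf i)+O(\Lambda/d).\tag{A4}$$

## Appendix B: Proof of Theorem 2 and its corollary

Apply the Möbius inversion above to Eq. (A4). It suffices to evaluate the sum of $G_{D'D}(\mathbf i)$ over the outcomes that are constant on the blocks of a partition $\lambda'$, where each block has a single address.

Suppose first that a block meets two chains. For each chain,

$$\frac1d\big|\operatorname{Tr}[P_{C'}^\dagger P_C]\big|\le\frac{\operatorname{Tr}[P_C^\dagger P_C]+\operatorname{Tr}[P_{C'}^\dagger P_{C'}]}{2d}.$$

The right side is a mixture of the outcome distributions of two measurement sequences applied to $I/d$. Each single outcome is uniform under it. Under the product of these distributions, two outcomes in different chains agree with probability $1/d$. The sum therefore has modulus at most $1/d$.

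Otherwise the sum factorizes over the chains. Express the constraints as at most $N-1$ equalities $i_t=i_{t'}$. For each equality, insert a new call to the same device, immediately after $t$ in $C$ and immediately after $t'$ in $C'$. Since $P^l_jP^l_i=\delta_{ij}P^l_i$, summing over the new outcome imposes exactly this equality and leaves both operator products unchanged. Each factor is thus a visibility of length at most $2N$. There are at most $N$ factors, which proves Theorem 2. ∎

For the corollary, symmetrize the protocol and let $F(y)$ be the probability that its estimate is at most $y$. Then $F(y)\le1/3$ for $y<f-\epsilon$, and $F(y)\ge2/3$ for $y\ge f+\epsilon$.

Visibilities lie in the unit disk and are estimated by measuring the control qubit. By Theorem 2, for large $d$ we can estimate $F$ within $1/7$ at all multiples of $\epsilon$ in $[0,1+2\epsilon]$, with probability at least $2/3$. The number of experiments depends only on $N$, $m$ and $\epsilon$. The first grid point whose estimate is at least $1/2$ lies in $[f-\epsilon,f+2\epsilon]$. ∎

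## Appendix C: Reduction to classical histories

Fix a symmetric protocol, and draw the measurements from the family in the main text, with $\mu$ satisfying Eq. (5). Write $\Pr_\mu$ for probabilities averaged over the private bases. Let $n_l=\#\{j:x_l(j)=-1\}$, so that $n_l\ge d/5$.

For private vectors $u,v$ of different devices $l,l'$, and for a shared vector $|j\rangle$,

$$\mathbb E|\langle u|v\rangle|^2=\frac{\#\{j':x_l(j')=x_{l'}(j')=-1\}}{n_ln_{l'}},\qquad\mathbb E|\langle j|u\rangle|^2=\frac{\mathbf 1[x_l(j)=-1]}{n_l}.\tag{C1}$$

**Lemma 2.** *Consider a product of $g\le2N$ overlaps of the two kinds in Eq. (C1), or their conjugates. Up to $O(\Lambda d^{-(g+1)/2})$, its expectation is a sum over the pairings of its factors in which each $\langle u|v\rangle$ is paired with a factor $\langle v|u\rangle$. Each pairing contributes the product of the corresponding second moments. In particular, the expectation is $O(\Lambda d^{-g/2})$.*

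**Proof.** We use the Weingarten formula [18]. For a Haar unitary of size $n\ge p$,

$$\mathbb E\prod_{a=1}^pU_{i_aj_a}\overline{U}_{i'_aj'_a}=\sum_{\alpha,\beta\in S_p}\mathrm{Wg}(\alpha,\beta)\prod_a\delta_{i_ai'_{\alpha(a)}}\delta_{j_aj'_{\beta(a)}},$$

where $\mathrm{Wg}$ is the inverse of the matrix $n^{\operatorname{cyc}(\alpha^{-1}\beta)}$. In our range of parameters, a Neumann series gives $\mathrm{Wg}(\alpha,\beta)=n^{-p}(\delta_{\alpha\beta}+O(\Lambda/n))$. Moments with unequal numbers of entries and conjugate entries vanish, and in that case there is no pairing either.

Suppose that $g_1$ factors involve two private vectors and $g_2$ involve one. Expand each of the former as a sum over a coordinate, and apply the formula to each device. The powers $n_l^{-p}$ give a factor $O(\Lambda d^{-g_1-g_2/2})$.

The two entries that carry a given summed coordinate belong to different devices, so they cannot be matched with each other. Each summed coordinate is therefore identified with another one or with a fixed coordinate. At most $g_1/2$ free sums remain, with equality only if the summed coordinates are identified in pairs.

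Consequently a term is $O(\Lambda d^{-(g+1)/2})$ unless these coordinates are identified in pairs and $\alpha=\beta$ for every device. The latter condition makes matched entries belong to the same private vector. The first $g_1$ factors are then paired with their conjugates. The other $g_2$ entries are matched among themselves, with the same vector and the same fixed coordinate, so they too form conjugate pairs. Summing the coordinates gives Eq. (C1). ∎

We now define histories. Given the addresses, a *site structure* is a partition of the calls into *sites*, each marked shared or private. All calls in a private site must have the same address. A site represents the set of calls whose outcomes correspond to one particular vector.

A *history* $h$ consists of an address string, a site structure, and an arrangement of all the sites into disjoint directed paths. Removing the $p$ private sites of a path leaves $p+1$ *stretches*, some possibly empty. For a stretch, let $S$ be the set of addresses of its calls. Let $S'$ be the set of addresses of the private sites that border it, so that $|S'|\le2$. Associate with the stretch the event

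$$F=\{x:\ x_l=+1\text{ for }l\in S,\quad x_l=-1\text{ for }l\in S'\}.$$

We admit only histories in which no two shared sites are adjacent, no two private sites of the same device are adjacent, and every event $F$ is nonempty. Sums and products over $F$ run over the stretches of $h$, with multiplicity. Define

$$W_\mu(h)=\frac{\prod_F\mu(F)}{\prod_{\text{private sites}}q_l(\mu)},\tag{C2}$$

where $l$ is the address of the site.

**Lemma 3.** *There are weights $0\le w_{\mathcal A}(h)\le\Lambda$, additive in $\mathcal A$ and independent of $\mu$, such that*

$$\Pr\nolimits_\mu[\mathcal A]=\sum_hw_{\mathcal A}(h)W_\mu(h)+O(\Lambda d^{-1/2})\tag{C3}$$

*for every $\mu$ satisfying Eq. (5).*

**Proof.** In Eq. (A4), group the outcome strings by their site structure, which determines the pattern $\lambda$. A string with a given structure is an assignment of distinct vectors to the sites. A private site receives a private vector of its device. A shared site receives a vector $|j\rangle$ with $x_l(j)=+1$ at all its addresses.

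Fix a structure with $r$ sites, and wirings $D\sim D'$ with $c$ chains. The trace $\operatorname{Tr}[P_{C'}^\dagger P_C]$ is the product of:

- the overlaps of consecutive vectors along $C$;
- the conjugates of the overlaps of consecutive vectors along $C'$;
- one overlap between the two first vectors, and one between the two last vectors.

Overlaps within a site equal one. Overlaps between distinct shared sites, or between distinct private sites of one device, vanish. If there is no such factor, let $g$ be the total number of overlaps between distinct sites. There are at most $d^r$ assignments, so Lemma 2 bounds the expected sum of $G_{D'D}$ by $O(\Lambda d^{r-c-g/2})$.

If $C$ meets $r_C$ sites, then $C$ and $C'$ each change site at least $r_C-1$ times. Hence

$$g\ge2\sum_C(r_C-1)\ge2(r-c).$$

The contribution is $O(\Lambda d^{-1/2})$ unless both inequalities are equalities. Equality means that each site lies in one chain and occupies an interval of both $C$ and $C'$, and that $C$ and $C'$ have the same first site and the same last site.

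In this case, any two sites are adjacent at most once along $C$ and at most once along $C'$. A pairing as in Lemma 2 must therefore match each step of $C$ between distinct sites with the same step of $C'$. It exists exactly when $D$ and $D'$ visit the sites in the same order, and then it is unique. This order arranges the sites into paths, and we say that $D$ and $D'$ *follow* the resulting arrangement $h$.

It remains to sum the product of the second moments (C1) over the assignments, and divide by $d^c$. Allowing repeated vectors in this sum changes the result by $O(\Lambda/d)$.

A private site of device $l$ has $n_l$ choices, and each step incident to it supplies a denominator $n_l$. Whenever the site is at an end of its path, insert a factor $n_l/n_l$ for the missing step, and assign the numerator to the empty stretch at that end. Every private site now contributes $1/n_l$, and every stretch contributes $\#\{j:x(j)\in F\}$. The latter vanishes if $F$ is empty.

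Each path has one more stretch than private sites, so the powers of $d$ cancel. The result is $W_\mu(h)$, up to a rounding error $O(\Lambda/d)$. Thus Eq. (C3) holds with

$$w_{\mathcal A}(h)=\sum_{D,D'\text{ following }h}\Omega^{\mathcal A,\mathbf l,\lambda}_{D'D}.$$

This is nonnegative because $\Omega$ is positive semidefinite, and additive because $\Omega$ is linear in $T$. ∎

Let $w(h)$ be the weight for the set of all answers. Define

$$Z(\mu)=\sum_hw(h)W_\mu(h)=1+O(\Lambda d^{-1/2}),\qquad\mathbb P_\mu(h)=\frac{w(h)W_\mu(h)}{Z(\mu)},\tag{C4}$$

and write $\mathbb E_\mu$ for expectation under $\mathbb P_\mu$. Then

$$\Pr\nolimits_\mu[\mathcal A]\approx\mathbb E_\mu[w_{\mathcal A}/w],\qquad0\le w_{\mathcal A}/w\le1.\tag{C5}$$

Up to a negligible error, every decision of the protocol is a randomized test on a classical history, and the test does not depend on $\mu$.

## Appendix D: The number of comparisons made by a protocol

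The next identity takes the place of Wald's identity, whose usual proof needs a time order.

**Lemma 4.** *Let $\mu$ and $\nu$ satisfy Eq. (5), and let $\mu$ have full support. Then*

$$\mathbb E_\mu\sum_F\Big(\frac{\nu(F)}{\mu(F)}-1\Big)\approx\mathbb E_\mu\sum_{\text{private sites}}\Big(\frac{q_l(\nu)}{q_l(\mu)}-1\Big).$$

**Proof.** Let $z(y)=Z((1-y)\mu+y\nu)$. On $[0,1]$ we have $|z-1|\le\Lambda d^{-1/2}$. We also have $|z''|\le\Lambda$, because Eq. (C2) has at most $3N$ affine factors and those in its denominator are at least $1/4$. Taylor's formula at $y=d^{-1/4}$ gives $z'(0)\approx0$. Logarithmic differentiation of Eq. (C2) shows that $z'(0)/z(0)$ is the difference between the two sides of the claim. ∎

Choose two disjoint sets of devices, called *centers* and *leaves*. A *planting* $H$ is a set of center–leaf pairs in which no leaf occurs twice. For $0<\theta\le1/2$, put

$$\mu_H(x)=2^{-m}\prod_{(A,B)\in H}(1+\theta x_Ax_B).$$

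As a graph on the $m$ devices, $H$ consists of stars and isolated vertices. Each component contains at most one center. Under $\mu_H$, the components are independent and every sign is uniform, so $q_l=1/2$. We abbreviate $\mathbb P_{\mu_H}$, $\mathbb E_{\mu_H}$ and $\Pr_{\mu_H}$ by using the subscript $H$.

For a stretch, let $\kappa(F)$ be the number of components of $H$ that meet $S\cup S'$.

**Lemma 5.** *Up to negligible errors,*

$$\mathbb E_H\sum_F(3/2)^{\kappa(F)}\le\frac{27}2N,\qquad\mathbb E_H\sum_F\kappa(F)^2\le45N.$$

**Proof.** Define $\nu$ by drawing $x$ from $\mu_H$ and then, independently for each component, setting all its signs to $+1$ with probability $1/2$. Then $q_l(\nu)=1/4$.

The ratio $\nu(F)/\mu_H(F)$ factorizes over the components. A component that meets $S'$ contributes $1/2$, and there are at most two of these. Consider a component that meets $S$ but not $S'$. Its constraint has probability $p\le1/2$ under $\mu_H$, so it contributes $(1+p)/(2p)\ge3/2$. Therefore

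$$\frac{\nu(F)}{\mu_H(F)}\ge\frac19\Big(\frac32\Big)^{\kappa(F)}.$$

The number of stretches equals the number of paths plus the number of private sites. Lemma 4 thus gives

$$\mathbb E_H\sum_F\frac{\nu(F)}{\mu_H(F)}\approx\mathbb E_H\Big[\#\text{paths}+\tfrac12\#\text{private sites}\Big]\le\frac32N.$$

This proves the first bound. The second follows from $\kappa^2\le\frac{10}3(3/2)^\kappa$, which holds for all integers $\kappa\ge0$. ∎

An *extension* of $H$ is a center–leaf pair $e$ whose leaf is unused in $H$. We write $H+e$ for the resulting planting.

**Lemma 6.** *Up to a negligible error, the relative entropies satisfy*

$$\sum_{\text{extensions }e}\mathrm{KL}(\mathbb P_H\|\mathbb P_{H+e})\le\frac{45}4\theta^2N.$$

**Proof.** For $e=(A,B)$, write $\mu_{H+e}(F)/\mu_H(F)=1+\xi_e(F)$. The number $\xi_e(F)$ is $\theta$ times the conditional mean of $x_Ax_B$ given $F$ under $\mu_H$. In particular, $|\xi_e(F)|\le\theta\le1/2$.

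The two distributions have the same values of $q_l$. Using Eq. (C4), the inequality $-\ln(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$, and Lemma 4 with $\nu=\mu_{H+e}$, we find

$$\begin{aligned}\mathrm{KL}(\mathbb P_H\|\mathbb P_{H+e})&\approx-\mathbb E_H\sum_F\ln(1+\xi_e(F))\\&\le\mathbb E_H\sum_F\big(-\xi_e(F)+\xi_e(F)^2\big)\approx\mathbb E_H\sum_F\xi_e(F)^2.\end{aligned}$$

The devices $A$ and $B$ lie in different components, which remain independent conditional on $F$. Hence $\xi_e(F)=0$ unless both components meet $S\cup S'$.

Suppose that $a$ of the components meeting $S\cup S'$ contain a center, and that $b$ are unused leaves. At most $ab\le\kappa(F)^2/4$ extensions have $\xi_e(F)\ne0$. Thus $\sum_e\xi_e(F)^2\le\theta^2\kappa(F)^2/4$, and Lemma 5 completes the proof. ∎

## Appendix E: Proof of Theorem 1

**Upper bound.** In the experiment of Ref. [2], the control qubit gives the outcome $-$ with probability $p=\mathrm{MED}^2/2$. The Hoeffding bound used there controls $p$, whereas we need to control its square root. Let $\hat p$ be the frequency in $n$ runs, and let $\mathrm{kl}$ denote binary relative entropy. The Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give Okamoto's inequality [21],

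$$\Pr\big[|\sqrt{2\hat p}-\sqrt{2p}|>\epsilon\big]\le2e^{-n\epsilon^2/2}.$$

Taking $n=\lceil2\epsilon^{-2}\ln(2J/\delta)\rceil$ for each pair solves estimation. Accuracy $\epsilon/3$ on the $J$ relevant pairs solves the other two tasks.

**Distances in the hard instances.** Consider a successful symmetric protocol. We may assume $1\le N\le N_*$, adding a dummy call if necessary. Since $m\le2J\le N_*$, we can take $M=N_*$. For sufficiently large $\gamma$, every negligible error below is at most $M^{-2M}$. This is smaller than $\epsilon^2/100$ and than $\delta/(100m)$.

Set $\theta=15\epsilon$. By Eq. (1), $1-\mathrm{MED}(A,B)^2$ is $1/d$ times the sum of $|\langle u|v\rangle|^4$ over the two bases. Pairs of shared vectors contribute $\mu_H(x_A=x_B=+1)+O(2^m/d)$. In every other pair, one vector is uniform in a subspace of dimension at least $d/5$ and independent of the other. The total contribution of these pairs therefore has mean $O(1/d)$.

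By Markov's inequality, except with negligible probability, all the distances are within $\epsilon/100$ of $\sqrt{1-\mu_H(x_A=x_B=+1)}$. We call such instances *typical* for $H$. The reference values are

$$\frac{\sqrt{3-\theta}}2\ \text{ for pairs in }H,\qquad\frac{\sqrt3}2\ \text{ for pairs in different components}.\tag{E1}$$

They differ by at least $\theta/(4\sqrt3)>2.16\,\epsilon$.

**A testing inequality.** Let $\mathcal H$ be a nonempty family of plantings with $s+1$ pairs, and put

$$\mathcal P=\{(H'\setminus\{e\},e):e\in H'\in\mathcal H\}.$$

**Lemma 7.** *Suppose that each $H$ occurring in $\mathcal P$ occurs with at least $R$ extensions. Suppose also that there are sets of answers $\mathcal A_{H,e}$ with the following properties.*

1. *Every correct answer on a typical instance for $H$ belongs to $\mathcal A_{H,e}$ for at least half of the $e$ with $(H,e)\in\mathcal P$.*
2. *For each $H'\in\mathcal H$, the $s+1$ sets $\mathcal A_{H'\setminus\{e\},e}$ are disjoint and contain no correct answer on a typical instance for $H'$.*

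*If the protocol fails with probability at most $\delta$ on all these instances, then*

$$N\ge\frac{R}{100\,\theta^2}\ln\frac{s+1}\delta.$$

**Proof.** Let $\bar p$ and $\bar q$ be the averages over $\mathcal P$ of the expectation of $w_{\mathcal A_{H,e}}/w$ under $\mathbb P_H$ and $\mathbb P_{H+e}$, respectively. By Eq. (C5), the first property gives $\bar p\ge0.44$, and the second gives $\bar q\le1.1\,\delta/(s+1)$.

By Lemma 6, the average of $\mathrm{KL}(\mathbb P_H\|\mathbb P_{H+e})$ over $\mathcal P$ is at most $12\theta^2N/R$. Data processing and joint convexity yield

$$\frac{12\theta^2N}R\ge\mathrm{kl}(\bar p,\bar q)\ge\bar p\ln\frac1{\bar q}-\ln2\ge0.12\ln\frac{s+1}\delta.$$

The last step uses $(s+1)/\delta\ge10$. ∎

**Estimation.** Direct each pair of $E$ toward an endpoint of smaller degree, breaking ties arbitrarily. If a vertex receives $j$ pairs, then it has $j$ neighbours of degree at least $j$. Hence $j\le\sqrt{2J}$.

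Split the devices uniformly at random into centers and leaves. Each pair is directed from a center to a leaf with probability $1/4$. Fix a split for which the set $E'$ of such pairs has size at least $J/4$.

Take $s=\lfloor\sqrt J/12\rfloor$, and let $\mathcal H$ contain all plantings in $E'$ with $s+1$ pairs. A planting with at most $s$ pairs has at least $J/4-s\sqrt{2J}\ge J/8$ extensions in $E'$. So $\mathcal H$ is nonempty, and we can take $R=J/8$.

Let $\mathcal A_{H,e}$ be the event that the pairs of $E'$ whose estimates lie below the midpoint of the values (E1) are exactly the pairs of $H$. On a typical instance, a correct answer identifies the planting in this way. Both properties in Lemma 7 follow.

**Assignment.** Take the medoids as centers and the other $n=m-k$ devices as leaves. Let $s=\lfloor n/2\rfloor$, and let $\mathcal H$ contain all plantings with $s+1$ pairs. Then $R=k(n-s)\ge J/2$.

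For $e=(A,B)$, let $\mathcal A_{H,e}$ be the event that every leaf used in $H$ is assigned to its center and that $B$ is not assigned to $A$. By Eq. (E1), a correct answer on a typical instance assigns every used leaf to its center. For each unused leaf, it therefore belongs to $k-1$ of the $k$ corresponding events. This gives the first property.

The event $\mathcal A_{H'\setminus\{e\},e}$ says that, among the leaves used in $H'$, exactly the leaf of $e$ is misassigned. This gives the second property.

**Clustering.** Take $n=\lfloor m/2\rfloor$ centers and $n$ leaves. Let $s=\lfloor n/2\rfloor$, and let $\mathcal H$ contain all center–leaf matchings with $s+1$ pairs. Then $R=(n-s)^2\ge m^2/36\ge J/18$.

Set $r_0=\sqrt3/2-3\epsilon/2$. By Eq. (E1), a typical instance for a matching satisfies the promise, and its clusters are the components of the matching. Let $\mathcal A_{H,e}$ be the event that the protocol outputs the components of $H$. Both properties hold, since different matchings give different partitions.

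**Conclusion.** In all three cases, $R\ge J/18$ and $s+1\ge\sqrt J/12$. Since $\delta\le1/10$,

$$\frac J\delta\le\frac{144(s+1)^2}\delta\le\Big(\frac{s+1}\delta\Big)^4.$$

Lemma 7, with $\theta=15\epsilon$, now gives $N\ge N_*/(2\cdot10^6)$. ∎

## References

[1] T. Heinosaari, T. Miyadera, and M. Ziman, J. Phys. A **49**, 123001 (2016).

[2] N. Gao, D. Li, A. Mishra, J. Yan, K. Simonov, and G. Chiribella, *Measuring incompatibility and clustering quantum observables with a quantum switch*, arXiv:2208.06210.

[3] G. Chiribella, G. M. D'Ariano, P. Perinotti, and B. Valiron, Phys. Rev. A **88**, 022318 (2013).

[4] F. G. Jeronimo, Q. Huang, and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[5] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.

[6] O. Oreshkov, F. Costa, and Č. Brukner, Nat. Commun. **3**, 1092 (2012).

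[7] J. Bavaresco, M. Murao, and M. T. Quintino, Phys. Rev. Lett. **127**, 200504 (2021).

[8] J. Bavaresco *et al.*, *Can the quantum switch be deterministically simulated?*, arXiv:2409.18202.

[9] E. Goldin, *On random purifications of isometries and channels*, arXiv:2611.04573.

[10] C. Cheng, *Simulating the quantum switch and Stinespring dilation with quantum circuits is too inefficient to be possible*, arXiv:2611.10615.

[11] D. Li, *Infinite or indefinite: The query cost of simulating the quantum switch*, arXiv:2611.16229.

[12] S. Kurdziałek, W. Górecki, F. Albarelli, and R. Demkowicz-Dobrzański, Phys. Rev. Lett. **131**, 090801 (2023).

[13] W. Wei, Y. Li, and S. Pang, *Fundamental limits of quantum metrology beyond fixed causal order*, arXiv:2609.05355.

[14] Z. Huang and M. M. Wilde, *Geometric Rényi divergence and RLD Fisher information under quantum processes without definite causal order*, arXiv:2610.39217.

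[15] M. Hayashi and Y. Ouyang, *Multiparameter quantum metrology for general and adaptive strategies*, arXiv:2611.01027.

[16] C. Procesi, Adv. Math. **19**, 306 (1976).

[17] A. She and H. Yuen, *Unitary property testing lower bounds by polynomials*, ITCS 2023.

[18] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[19] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, SIAM J. Comput. **23**, 1001 (1994).

[20] E. Kaufmann, O. Cappé, and A. Garivier, J. Mach. Learn. Res. **17**, 1 (2016).

[21] M. Okamoto, Ann. Inst. Stat. Math. **10**, 29 (1959).
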